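# Bounding the Bias, Variance and Smoothness of Model-Based Policy Gradients with a Single Linear Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradients computed along real-world trajectories with the derivatives of an approximate model. Westenbroek, Levy and Fridovich-Keil bound the bias and variance of this estimator, and the Hessian of the objective, in terms of the horizon $T$ and the rate $\alpha$ at which the closed loop amplifies perturbations. Their argument uses Lagrange multipliers, costates, a second variation and an expansion of differences of matrix products. We give a short proof from the chain rule and one elementary estimate for forced linear recursions. It recovers every stated bound, including the bias bounds, where the original argument loses a factor of $T$. It also improves all three bounds for $\alpha>1$. For $\alpha=1$ the constant in the stated bias bound depends on the model error, and we show that it must.

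## 1 Introduction

A robot that learns on hardware can afford few trials, so it pays to use whatever physics is already known. One way to do so is to run the policy on the real system and then differentiate along the recorded trajectory with the Jacobians of a simplified model. Over a long horizon, however, unstable dynamics can magnify both the gradient and its errors exponentially [4].

Westenbroek, Levy and Fridovich-Keil [1] address this by building a stabilizing controller into the policy. Their main theorem bounds the bias and variance of the estimator and the Hessian of the objective. The bounds are exponential in the horizon for an unstable closed loop and polynomial otherwise.

This paper shows that all three bounds come from one calculation. Its contributions are:

- **A simpler proof.** The sensitivity of the state, the error in its estimate and the second derivative of the state solve the same linear recursion with different forcing terms. One estimate handles all of them, and the stability regimes are separated only when a scalar sum is evaluated at the end.
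- **The stated rates, and better ones.** The bias lemma in [1] exceeds the theorem's claim by a factor of $T$. We obtain the claimed bounds. For $\alpha>1$ we improve all three; for example, the Hessian bound $T^4\alpha^{3T}$ becomes $\alpha^{2T}$.
- **A precise reading of the statement.** A scalar example shows that a misprinted sign in the hypothesis must be corrected, and that at $\alpha=1$ the bias constant cannot be uniform in the model error.

## 2 Related Work

Estimators that propagate model derivatives along real trajectories appear in [2, 3]. The closest work to ours is [1], which contains the only argument for the full theorem that we know of. It derives a backward formula for the gradient from a Hamiltonian, and uses the costates to remove second derivatives of the state from the Hessian. The bias is treated separately by expanding a difference of matrix products. Three lemmas, each with three cases, then supply the estimates. We keep the second derivative of the state, since it is as easy to bound as the first. This makes the backward calculation unnecessary.

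Our tools are classical. Differentiating a trajectory with respect to a parameter gives a linear variational equation [5], whose discrete form underlies real-time recurrent learning [6]. Such equations are solved by variation of constants.

Several works prove relatives of individual bounds. Miller and Hardt [7] obtain smoothness $O((1-\lambda)^{-3})$ for $\lambda$-contractive recurrent models, and Ribeiro et al. [8] establish exponential, polynomial and bounded regimes of smoothness in system identification. Clavera et al. [9] and Zhang et al. [10] bound the error of model-based gradients, the latter through a forward recursion for the sensitivity error, as we do. These results are expressed through one-step Lipschitz constants, which may exceed one even when the closed loop is stable. Lin et al. [11, 12] use multi-step contraction in online control, including with inexact models. Nguyen and Cui [13, Lemma 3.2] pass from decaying Jacobian products to a horizon-independent gain, which is essentially the stable case of our Lemma 1. Our contribution is to reduce the whole theorem to that one lemma. No result from these papers is used in the proof.

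## 3 Problem Formulation

We work in the setting of [1]. The real dynamics and the model are maps $F,\hat F:\mathcal X\times\mathcal U\to\mathcal X$, where $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$. A policy with parameter $\theta\in\Theta\subseteq\mathbb R^p$ applies the input $\pi_t^\theta(x)$ at time $t$. Define the closed-loop maps

$$
f_t(x,\theta)=F\big(x,\pi_t^\theta(x)\big),\qquad \hat f_t(x,\theta)=\hat F\big(x,\pi_t^\theta(x)\big).
$$

The real trajectory satisfies $x_{t+1}=f_t(x_t,\theta)$. Given rewards $R_t$ and an initial distribution $\mathcal D$, the objective is

$$
\mathcal J_T(\theta)=\mathbb E_{x_0\sim\mathcal D}\big[J_T(\theta;x_0)\big],\qquad J_T(\theta;x_0)=\sum_{t=0}^T R_t(x_t).
$$

So that the objective and its derivatives make sense, we take this expectation to be finite, $\Theta$ to be open, and all maps to be twice differentiable on neighborhoods of their domains.

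Vectors carry the Euclidean norm, and linear and bilinear maps carry the induced norms. Gradients are row vectors. The symbol $D$ denotes the derivative in all arguments jointly; for $\pi_t$, $f_t$ and $\hat f_t$ these are $(x,\theta)$.

## 4 Propagating Derivatives Along the Real Trajectory

Fix $x_0$ and $\theta$. All derivatives in this section, including those of the model, are evaluated along the resulting real trajectory.

**The Model-Based Estimator:** The closed-loop Jacobians and transition matrices are

$$
A_t^{cl}=\partial_x f_t=\partial_xF+\partial_uF\,\partial_x\pi_t^\theta,\qquad \Phi_{t,s}=A_{t-1}^{cl}\cdots A_{s+1}^{cl}\quad(t>s),
$$

with $\Phi_{s+1,s}=I$. Define $\hat A_t^{cl}$ and $\hat\Phi_{t,s}$ in the same way from $\hat f_t$. Since $\partial_\theta\hat f_s=\partial_u\hat F\,\partial_\theta\pi_s^\theta$, the single-trajectory estimator of [1] is

$$
\hat g_T(\theta;x_0)=\sum_{t=0}^T\nabla R_t\,\widehat{\frac{\partial x_t}{\partial\theta}},\qquad \widehat{\frac{\partial x_t}{\partial\theta}}=\sum_{s=0}^{t-1}\hat\Phi_{t,s}\,\partial_\theta\hat f_s. \tag{1}
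$$

**Batch Estimation:** Let $\hat g_T^N(\theta)$ be the average of (1) over $N$ independent draws of $x_0$ from $\mathcal D$, and let $\bar g_T(\theta)$ be its mean.

**Structure of the Sensitivities:** Fix a unit vector $v\in\mathbb R^p$. Let $y_t$ and $z_t$ be the first and second derivatives of $x_t$ along the line $\theta+\varepsilon v$ at $\varepsilon=0$. Write $\hat y_t=\widehat{\frac{\partial x_t}{\partial\theta}}\,v$ for the estimate of $y_t$, and $e_t=\hat y_t-y_t$ for its error.

**Proposition 1.** *These four sequences vanish at $t=0$ and satisfy*

$$
\begin{aligned}
y_{t+1}&=A_t^{cl}y_t+\partial_\theta f_t\,v,\\
\hat y_{t+1}&=\hat A_t^{cl}\hat y_t+\partial_\theta\hat f_t\,v,\\
e_{t+1}&=A_t^{cl}e_t+(D\hat f_t-Df_t)[(\hat y_t,v)],\\
z_{t+1}&=A_t^{cl}z_t+D^2f_t[(y_t,v),(y_t,v)].
\end{aligned}\tag{2}
$$

*Moreover, with all sums over $0\le t\le T$,*

$$
\nabla J_T\,v=\sum_t\nabla R_t\,y_t,\qquad
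\hat g_T\,v=\sum_t\nabla R_t\,\hat y_t,\qquad
v^\top\nabla^2J_T\,v=\sum_t\big(\nabla R_t\,z_t+y_t^\top\nabla^2R_t\,y_t\big).\tag{3}
$$

The proof is the chain rule (Appendix A.1). The forcing in the first two lines of (2) does not involve the sensitivities. In the third line it is the model error times a sensitivity, and in the fourth it is quadratic in a sensitivity. These degrees $0$, $1$ and $2$ will govern the variance, the bias and the Hessian, respectively.

## 5 Long Horizons: Growth That No Bound Can Avoid

We first calibrate the theorem on a variant of the scalar example in [1]. This section is not needed for the proof.

**Running Example:** For $0<\delta<a$, take $\mathcal X=\mathcal U=\Theta=\mathbb R$ and

$$
F(x,u)=ax+u,\qquad \hat F(x,u)=(a-\delta)x+u,\qquad \pi_t^\theta(x)=\theta.
$$

Then $\Phi_{t,s}=a^{t-s-1}$ and, for $v=1$, we have $y_t=\sum_{k=0}^{t-1}a^k$. The same formulas with $a-\delta$ in place of $a$ give $\hat\Phi_{t,s}$ and $\hat y_t$. For both choices of reward below, the hypotheses of Theorem 1 hold with

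$$
L=a+1,\qquad M=2/a,\qquad \alpha=a,\qquad \Delta=2\delta.
$$

### 5.1 Growth of the Model-Bias

**Running Example:** Let $R_t(x)=x$ and let $\mathcal D$ be uniform on $[-1,1]$. The bias equals

$$
b_T=\sum_{k=0}^{T-1}(T-k)\big(a^k-(a-\delta)^k\big),\qquad\text{so}\qquad
\lim_{\delta\to0}\frac{b_T}{\delta}=\sum_{k=1}^{T-1}(T-k)\,k\,a^{k-1}. \tag{4}
$$

The limit is at least $(T-1)a^{T-2}$ for $a>1$, equals $(T^3-T)/6$ for $a=1$, and is at least $T-1$ for $a<1$. For $a=1$ and fixed $\delta$, summing a geometric series also gives

$$
b_T\ge T^2/2-T/\delta. \tag{5}
$$

### 5.2 Growth of the Variance and the Hessian

**Running Example:** Let $a>1$, $R_T(x)=\cos x$, and $R_t=0$ for $t<T$. Let $\mathcal D$ be uniform on $[-a^{-T},a^{-T}]$, so that at $\theta=0$ the final state is uniform on $[-1,1]$. Then

$$
|\nabla^2\mathcal J_T(0)|=y_T^2\sin 1,\qquad
\mathbb E|\hat g_T^N(0)-\bar g_T(0)|^2=\frac{\hat y_T^2}{N}\int_0^1\sin^2x\,dx.
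$$

Here $y_T\ge a^{T-1}$, and $\hat y_T\to y_T$ as $\delta\to0$. Thus bounds depending only on $L,M,\alpha,T,N$ must allow a Hessian of order $\alpha^{2T}$ and a variance of order $\alpha^{2T}/N$.

## 6 Bounding All Three Quantities with One Sum

For a rate $\alpha>0$, define

$$
\sigma_t=1+\alpha+\dots+\alpha^t,\qquad S_j=\sum_{t=0}^T\sigma_{T-t}\,\sigma_t^{\,j}\quad(j=0,1,2).
$$

The factor $\sigma_t^{\,j}$ measures a forcing term of degree $j$ at time $t$. The factor $\sigma_{T-t}$ measures its total amplification over the remaining horizon. The second half of the following statement is Theorem 1 of [1].

**Theorem 1.** *Suppose that there are constants $L,\Delta,M,\alpha>0$ such that:*

1. *the first and second derivatives of $R_t$, $\pi_t$, $F$ and $\hat F$ have norm at most $L$;*
2. *$\|\partial_x\hat F-\partial_xF\|\le\Delta$ and $\|\partial_u\hat F-\partial_uF\|\le\Delta$ on $\mathcal X\times\mathcal U$;*
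3. *$\max\{\|\Phi_{t,s}\|,\|\hat\Phi_{t,s}\|\}\le M\alpha^{t-s}$ for all $x_0\in\mathcal X$, $\theta\in\Theta$ and $t>s$.*

*Then there is a constant $c$, depending only on $L$ and $M$, such that for all $T,N\ge1$ and $\theta\in\Theta$,*

$$
\|\nabla\mathcal J_T-\bar g_T\|\le c\min\{\Delta S_1,S_0\},\qquad
\mathbb E\|\hat g_T^N-\bar g_T\|^2\le\frac{cS_0^2}{N},\qquad
\|\nabla^2\mathcal J_T\|\le cS_2. \tag{6}
$$

*Consequently, there are $C,W,K>0$ such that*

$$
\|\nabla\mathcal J_T-\bar g_T\|\le
\begin{cases}CT^2\alpha^T\Delta&\alpha>1\\ CT^2\Delta&\alpha=1\\ CT\Delta&\alpha<1,\end{cases}
\qquad
\mathbb E\|\hat g_T^N-\bar g_T\|^2\le
\begin{cases}WT^4\alpha^{2T}/N&\alpha>1\\ WT^4/N&\alpha=1\\ WT^2/N&\alpha<1,\end{cases}
$$

$$
\|\nabla^2\mathcal J_T\|\le
\begin{cases}KT^4\alpha^{3T}&\alpha>1\\ KT^4&\alpha=1\\ KT&\alpha<1.\end{cases}
$$

*The constants $C,W,K$ depend only on $L,M,\alpha$, except that $C$ also depends on $\Delta$ when $\alpha=1$.*

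The proof is in Appendix A.2. It gives the following rates, all with constants that depend only on $L,M,\alpha$.

| | $\alpha>1$ | $\alpha=1$ | $\alpha<1$ |
|---|---|---|---|
| Bias | $T\alpha^T\Delta$ | $\min\{T^3\Delta,\,T^2\}$ | $T\Delta$ |
| Variance | $\alpha^{2T}/N$ | $T^4/N$ | $T^2/N$ |
| Hessian | $\alpha^{2T}$ | $T^4$ | $T$ |

By Section 5, the column $\alpha>1$ has the optimal order in $T$, as does the coefficient of $\Delta$ in each bias bound. For comparison, the bias rates in [1, Lemma 2], from which the theorem is deduced there, are $T^3\alpha^T\Delta$, $T^3\Delta$ and $T^2\Delta$.

**Remark 1.** The statement in [1] chooses $C$ after $\Delta$ and does not say whether $C$ is uniform in $\Delta$. For $\alpha\ne1$ our constant is uniform. For $\alpha=1$ the uniform statement is false: by (5), an inequality $b_T\le CT^2\Delta$ for all $T$ forces $C\ge1/(2\Delta)$, while $L=M=2$ stay fixed. Our proof gives $C=4c/\Delta$, which has the best possible order.

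**Remark 2.** The third hypothesis is printed in [1, Theorem 1] with the exponent reversed, as $M\alpha^{s-t}$. We use the form that appears in Remark 3 and in the proofs of that paper. For $\alpha\ge1$ the printed hypothesis implies ours, so those cases are covered on either reading. For $\alpha<1$ the printed version is false. The running example with $a=2$ satisfies it with $M=1$ and $\alpha=1/2$, yet its bias (4) grows exponentially.

## 7 Limitations

We keep the setting of [1], with deterministic dynamics and uniformly bounded derivatives. This excludes nonsmooth contact, as well as quadratic rewards on an unbounded state space. The growth bound on the real closed loop is assumed, so the result does not say how much model error a given controller tolerates. Finally, the rates are worst-case bounds, and we have not shown that the variance and Hessian rates are optimal for $\alpha\le1$.

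## A Proofs

Section A.1 verifies the recursions, Section A.2 proves the theorem, and Section A.3 contains the one lemma it uses.

### A.1 Proof of Proposition 1

The sequences vanish at $t=0$ because $x_0$ does not depend on $\theta$ and the sum defining $\hat y_0$ is empty. The curve $\varepsilon\mapsto(x_t,\theta+\varepsilon v)$ has velocity $(y_t,v)$ and acceleration $(z_t,0)$ at $\varepsilon=0$. Differentiating $x_{t+1}=f_t(x_t,\theta+\varepsilon v)$ once and twice therefore gives the recursions for $y$ and $z$.

Separating the last term of the sum over $s$ in (1) gives the recursion for $\hat y$. Subtracting $y_{t+1}=Df_t[(y_t,v)]$ from $\hat y_{t+1}=D\hat f_t[(\hat y_t,v)]$ gives the one for $e$. Finally, (3) follows from (1) and from differentiating $\sum_tR_t(x_t)$ once and twice. ∎

### A.2 Proof of the Main Result

Write $\lesssim$ for an inequality up to a factor depending only on $L$ and $M$.

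**One Trajectory:** The maps $f_t$ and $\hat f_t$ are the compositions of $F$ and $\hat F$ with the same map $(x,\theta)\mapsto(x,\pi_t^\theta(x))$, whose first two derivatives have norm at most $1+L$. By the chain rule and the first two hypotheses,

$$
\|Df_t\|,\ \|D\hat f_t\|,\ \|D^2f_t\|\lesssim1,\qquad \|D\hat f_t-Df_t\|\lesssim\Delta.
$$

The first two forcing terms in (2) thus have norm $\lesssim1$, and Lemma 1 below gives $\|y_t\|,\|\hat y_t\|\lesssim\sigma_t$. Since $\|v\|=1\le\sigma_t$, the last two forcing terms have norms $\lesssim\Delta\sigma_t$ and $\lesssim\sigma_t^2$. Lemma 1 now gives

$$
\sum_{t=0}^T\|e_t\|\lesssim\Delta S_1,\qquad \sum_{t=0}^T\|z_t\|\lesssim S_2.
$$

Substitute these bounds into (3), using $\sum_t\sigma_t=S_0$ and $\sum_t\sigma_t^2\le S_2$, and take the supremum over unit vectors $v$. As the Hessian is symmetric, we obtain

$$
\|\nabla J_T\|,\ \|\hat g_T\|\lesssim S_0,\qquad
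\|\hat g_T-\nabla J_T\|\lesssim\Delta S_1,\qquad
\|\nabla^2J_T\|\lesssim S_2. \tag{7}
$$

**Averaging:** The bounds (7) are uniform in $x_0$ and $\theta$, so dominated convergence gives $\nabla\mathcal J_T=\mathbb E\,\nabla J_T$ and $\nabla^2\mathcal J_T=\mathbb E\,\nabla^2J_T$. Hence $\|\nabla^2\mathcal J_T\|\lesssim S_2$, and

$$
\|\nabla\mathcal J_T-\bar g_T\|\le\mathbb E\|\nabla J_T-\hat g_T\|\lesssim\min\{\Delta S_1,S_0\}.
$$

By independence,

$$
\mathbb E\|\hat g_T^N-\bar g_T\|^2=\frac{\mathbb E\|\hat g_T\|^2-\|\bar g_T\|^2}{N}\lesssim\frac{S_0^2}{N}.
$$

This proves (6).

**Evaluating the Sum:**

- If $\alpha<1$, then $\sigma_t\le(1-\alpha)^{-1}$, so $S_j\le(T+1)(1-\alpha)^{-j-1}$.
- If $\alpha=1$, then $\sigma_t\le T+1$, so $S_j\le(T+1)^{j+2}$.
- If $\alpha>1$, then $\sigma_t\le\frac{\alpha}{\alpha-1}\alpha^t$, so $S_j\le\big(\frac{\alpha}{\alpha-1}\big)^{j+1}\alpha^T\sum_{t=0}^T\alpha^{(j-1)t}$. For $j=0,1,2$ this is $O(\alpha^T)$, $O(T\alpha^T)$ and $O(\alpha^{2T})$, with constants depending only on $\alpha$.

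Inserting these into (6) gives the table in Section 6 and all nine bounds of the theorem. For the bias we use $c\Delta S_1$ when $\alpha\ne1$, and $cS_0\le4cT^2=(4c/\Delta)\,T^2\Delta$ when $\alpha=1$. ∎

### A.3 Supportive Lemma

**Lemma 1.** *Assume the third hypothesis of Theorem 1, and let $\beta\ge0$ and $j\in\{0,1,2\}$. Suppose that $\xi_0=0$ and*

$$
\xi_{t+1}=A_t^{cl}\xi_t+w_t,\qquad \|w_t\|\le\beta\sigma_t^{\,j}\qquad(0\le t<T).
$$

*Then $\sum_{t=0}^T\|\xi_t\|\le\beta MS_j$. If $j=0$, then also $\|\xi_t\|\le\beta M\sigma_t$ for $0\le t\le T$. The same holds with $\hat A_t^{cl}$ in place of $A_t^{cl}$.*

*Proof.* Unrolling the recursion gives $\xi_t=\sum_{s<t}\Phi_{t,s}w_s$, or the same formula with $\hat\Phi_{t,s}$. In both cases,

$$
\|\xi_t\|\le\beta M\sum_{s=0}^t\alpha^{t-s}\sigma_s^{\,j}.
$$

For $j=0$ the right side is $\beta M\sigma_t$. For any $j$, sum over $t$ and use $\sum_{t=s}^T\alpha^{t-s}=\sigma_{T-s}$. ∎
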